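# On Learning with Ambiguous Labels Chosen After Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study list learning from bags of at most $\ell$ candidate labels when the annotator sees all training inputs before writing any bag. The inputs remain iid and every bag contains the correct label. For iid bags, finite deletion dimension is known to characterize learning with lists of size $\ell$. We show that this fails for adaptive bags, and we identify its replacement for pairs.

When the input marginal is known, two predicted labels suffice for adaptive pairs exactly when a graph version of the deletion dimension is finite. When the marginal is unknown, the same condition gives width $D+1$, where $D$ is the deletion dimension, and this is optimal in the worst case. If $D$ is finite and the condition fails, error $\epsilon$ requires width $\Omega(1/\epsilon)$ at every sample size.

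Finally, one more distractor changes the answer. For every $\ell\ge3$, the worst-case necessary and sufficient width at finite graph dimension is $\Theta(\ell/\epsilon)$. A single class of graph dimension at most two attains this bound, even with a known marginal.

## 1 Introduction

Does it matter whether ambiguous labels are written before or after the sample is drawn? An annotator may read a whole data set before proposing candidates, or may take them from a model fitted to that data set. Each bag can then depend on all the inputs. This looks harmless, since no input is moved and no correct label is lost. We ask whether short prediction lists still suffice.

The difficulty is that a distractor can carry information about the sample. Let $h_A$ give the label $A$ to each member of a finite set $A$, and the label $0$ to all other inputs. An annotator can choose many sets that are disjoint on the sample and coincide on many unseen inputs. Their hypotheses take only two values at each training input, yet all disagree at those unseen inputs. Each set, viewed alone, is independent of the sample and could be the target.

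### 1.1 Main results

Anonymous (2026) proved that a class is learnable at width $\ell$ from iid bags exactly when its deletion dimension $\Delta_\ell$ is finite. This parameter deletes the labels of $\ell-1$ reference hypotheses and takes the DS dimension of what remains. Taking the graph dimension instead gives a parameter $\Gamma_\ell\ge\Delta_\ell$. The table gives the prediction width needed for expected error $\epsilon$, allowing any finite distribution-free sample size.

| Assumption | iid bags (earlier work) | Adaptive, known marginal | Adaptive, unknown marginal |
|---|---|---|---|
| $\ell=2$, $\ 1\le\Delta_2\le\Gamma_2<\infty$ | $2$ | $2$ | $\Delta_2+1$ |
| $\ell\ge3$, finite graph dimension | $\ell$ | $\Theta(\ell/\epsilon)$ | $\Theta(\ell/\epsilon)$ |
| $\Delta_\ell<\infty$, $\ \Gamma_\ell=\infty$ | $\ell$ | $\Omega(\ell/\epsilon)$ | $\Omega(\ell/\epsilon)$ |

The first two rows give tight worst-case values for small $\epsilon$. The last row holds for every class satisfying its assumption.

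For pairs we obtain two characterizations. With a known marginal, an arbitrary class is learnable at width two if and only if $\Gamma_2<\infty$ (Theorem 3.1). With an unknown marginal, a class of finite $\Delta_2$ is learnable at some fixed width if and only if $\Gamma_2<\infty$ (Theorem 3.2). The deletion dimension, which controls sample size for iid bags, now controls prediction width. In particular, knowing the marginal changes which classes are learnable at a given width (Theorem 5.2).

For $\ell\ge3$ we determine the worst-case width at finite graph dimension (Theorem 6.1). We do not characterize the individual classes that admit a fixed width in that case.

### 1.2 Related work

The closest work is Anonymous (2026), from which we take the list objective, reference deletion, and the idea of predicting on shattered sets without reading their bags. Its learners require iid input–bag pairs. Independent observations are also assumed in the superset-label theory of Liping Liu and Thomas Dietterich (Liu & Dietterich, 2014), and in the characterization of learning from demonstrations by Steve Hanneke, Farnam Mansouri, Alireza F. Pour, Amirreza Shaeiri, and Kun Wang (Hanneke et al., 2026).

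The graph dimension is due to Natarajan (1989). Amit Daniely, Sivan Sabato, Shai Ben-David, and Shai Shalev-Shwartz (Daniely et al., 2015) related it to empirical risk minimization and used the class $\{h_A\}$ to separate it from learnability. With exact labels, learnability is governed by the DS dimension (Brukhim et al., 2022) and its list version (Charikar & Pabbaraju, 2023).

**Adaptive adversaries.** Guy Blanc and Gregory Valiant (Blanc & Valiant, 2025) show that subsampling neutralizes adaptivity, at a cost polylogarithmic in the domain size. That cost is unbounded on our countable spaces. Tosca Lechner, Alex Bie, and Gautam Kamath (Lechner et al., 2025) separate adaptive from oblivious adversaries in distribution learning. Kasper Green Larsen, Chirag Pabbaraju, and Abhishek Shetty (Larsen et al., 2026) let an adversary insert correctly labeled examples, and find that uniform convergence survives while leave-one-out arguments fail. Our annotator cannot insert inputs, yet uniform convergence does not ensure a fixed width once $\ell\ge3$.

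Section 2 gives the definitions. Section 3 states the results for pairs, and Section 4 proves their upper bounds. Sections 5 and 6 treat the lower bounds and larger bags. Appendix A contains the imported facts and the supporting proofs.

## 2 The model and deleted graph dimension

Let $X,Y$ be countable and let $H\subseteq Y^X$ be nonempty. A target $h\in H$ and a marginal $\mu$ are fixed, and inputs $x_1,\dots,x_m$ are drawn independently from $\mu$. An *annotator* who knows $h$, $\mu$, and all these inputs then chooses bags, possibly at random, with
$$h(x_i)\in B_i,\qquad |B_i|\le\ell .$$
Using the pairs $(x_i,B_i)$ and independent randomness, the learner returns a function $M$ with $|M(x)|\le L$ everywhere. Its risk is $R_h(M)=\mu\{x:h(x)\notin M(x)\}$.

Let $W_H(\ell,\epsilon)$ be the least $L$ for which some learner, at some finite $m$, has $\mathbb E R_h(M)\le\epsilon$ for every target, marginal, and annotator. Define $W_H^*(\ell,\epsilon)\le W_H(\ell,\epsilon)$ in the same way for learners that are given $\mu$. The sample size must still be independent of $\mu$. By Markov's inequality, a width works for every $\epsilon$ exactly when it permits PAC learning at every accuracy and confidence.

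Let $P$ be a class of partial functions and let $E\subseteq X$ be finite. A *trace* is the restriction to $E$ of a member of $P$ that is defined throughout $E$.

- $E$ *supports a cube* if there are two labels at each input such that every choice between them is a trace.
- $E$ is *$k$-DS-shattered* if some finite nonempty family of traces has the following property: for each member and each input, at least $k$ other members differ from it only there.
- $E$ is *G-shattered*, with *pivot* $v:E\to Y$, if for each $T\subseteq E$ some trace differs from $v$ exactly on $T$.

Write $d_{k\mathrm{DS}}(P)$ and $d_{\mathrm G}(P)$ for the suprema of the sizes of the last two kinds of sets, and put $d_{\mathrm{DS}}=d_{1\mathrm{DS}}$. A cube is a 1-DS witness. A 1-DS witness gives G-shattering, by changing the coordinates in $T$ one at a time.

For $F=(f_1,\dots,f_{\ell-1})\in H^{\ell-1}$, the deleted class $H_F$ keeps the value $h(x)$ when $h(x),f_1(x),\dots,f_{\ell-1}(x)$ are pairwise distinct, and leaves it undefined otherwise. Set
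$$\Delta_\ell(H)=\sup_F d_{\mathrm{DS}}(H_F),\qquad \Gamma_\ell(H)=\sup_F d_{\mathrm G}(H_F).$$
We call $\Gamma_\ell$ the *deleted graph dimension*. Then
$$d_{\ell\mathrm{DS}}(H)\le\Delta_\ell(H)\le\Gamma_\ell(H)\le d_{\mathrm G}(H),\tag{1}$$
where the first inequality is Lemma A.1 of Anonymous (2026). Logarithms are natural, and $C$ denotes an absolute constant.

## 3 Learning from adaptive pairs

**Theorem 3.1 (Known marginal).** *A class $H$ satisfies $W_H^*(2,\epsilon)\le2$ for every $\epsilon>0$ if and only if $\Gamma_2(H)<\infty$. In that case, a sample size polynomial in $\Gamma_2(H)$ and $1/\epsilon$ suffices.*

**Theorem 3.2 (Unknown marginal).** *Suppose $1\le D=\Delta_2(H)<\infty$. If $\Gamma_2(H)<\infty$, then*
$$W_H(2,\epsilon)\le D+1\qquad\text{for every }\epsilon>0 .$$
*If $\Gamma_2(H)=\infty$, then $W_H(2,\epsilon)\ge1/(8\epsilon)$ for every $0<\epsilon<1/8$.*

The upper bounds are proved in Section 4 and the converses in Section 5.1. The sample bound behind Theorem 3.2 is finite but very large. Neither learner is claimed to be computationally efficient.

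**Remark 3.3.** Infinite alphabets are essential, by the subsampling idea of Blanc & Valiant (2025). Suppose $Y$ is finite, and run an iid learner of expected risk $\epsilon$ on $m_0$ pairs resampled from the $m$ observed pairs. Its expected empirical risk is at most $\epsilon$. For a fixed random tape, its output is described by $m_0$ sample positions and $m_0$ bags, giving at most $(m|Y|^\ell)^{m_0}$ descriptions. The usual compression bound then gives expected risk $\epsilon+o(1)$ as $m\to\infty$.

### 3.1 The construction from inputs and bags

Both learners use three lemmas, proved in Appendix A. The first treats the part of the input space where large cubes occur. It reads no bags, so the annotator cannot affect it.

**Lemma 3.4 (Prediction without bags).** *Suppose $\Gamma=\Gamma_2(H)<\infty$ and $0<\alpha<1$. There is an integer $g$, polynomial in $\Gamma$ and $1/\alpha$, with the following property. For every $n$ and $\eta>0$, a finite number of iid inputs, independent of $\mu$, suffices to construct a set $X_0\subseteq X$ and a width-two function $M_0$ such that:*

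1. *$\mathbb E\,\mu\{x\notin X_0:h(x)\notin M_0(x)\}\le\alpha$ for every $h\in H$.*
2. *Among $n$ further iid inputs, with probability at least $1-\eta$, those in $X_0$ contain no set of size greater than $g$ that is G-shattered by $H$.*

We apply the lemma with $n=2m$ and predict by $M_0$ outside $X_0$. Let $x_1,\dots,x_m$ be the remaining training inputs, with empirical law $\hat\mu$, and put $I=\{i:x_i\in X_0\}$. A hypothesis $f$ is *consistent* if $f(x_i)\in B_i$ for all $i\in I$. Consistent hypotheses have finitely many traces on these inputs.

On $X_0$, we predict among the values of $K$ hypotheses $f_1,\dots,f_K$, called *leaders*. For $f\in H$, write
$$\Lambda_f(x)=\{a\in[K]:f_a(x)=f(x)\}.$$

**Lemma 3.5 (Coverage by leaders).** *For bags of size at most $\ell$, let $\mathcal F$ be a finite nonempty set of consistent hypotheses. There is a distribution on leaders in $\mathcal F^K$ such that every $f\in\mathcal F$ satisfies*
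$$\mathbb E\,\hat\mu\{x\in X_0:\Lambda_f(x)=\varnothing\}\le\frac{\ell}{eK}.$$

Agreement between two leaders need not generalize, since both may depend on distractors. We use only agreement with the target and with functions decoded from correct labels. When $1\le D=\Delta_2(H)<\infty$, Fact A.1 decodes $D$ labeled inputs into two functions. A *code* $c$ consists of $D$ labeled inputs and a choice of one of these functions, denoted $v_c$. The code is *true* for $f$ if its $D$ labels agree with $f$.

Fix $K\ge1$, $J\ge0$, and a collection of $Q$ Boolean functions. A *test* is a set
$$G=\Big\{x\in X_0:\ \Phi\big((\mathbf 1\{f_a(x)=v_b(x)\})_{a\in[K],\,0\le b\le J}\big)=1\Big\}.$$
Here $\Phi$ belongs to the collection, the leaders are arbitrary members of $H$, and $v_0=h$. Each other $v_b$ is either $h$ or the function of a code on the training inputs that is true for $h$.

**Lemma 3.6 (Generalization of tests).** *For every target and marginal,*
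$$\mathbb E\sup_G|\mu(G)-\hat\mu(G)|\le\eta+C\sqrt{\frac{\log(2Q)+\big(gK(J+1)+DJ\big)\log(2m+1)}{m}}.\tag{2}$$
*If $d_{\mathrm G}(H)<\infty$, this also holds with $X_0=X$, $g=d_{\mathrm G}(H)$, and $\eta=0$.*

Since $g$ does not depend on $m$ or $\eta$, we may choose $K,J,Q$ in terms of $g$ and then make (2) arbitrarily small.

## 4 Proofs of the upper bounds for pairs

Throughout this section, $0<\epsilon<1$.

### 4.1 Counting labels under a known marginal

*Proof of sufficiency in Theorem 3.1.* Put $\alpha=\epsilon/6$ and $K=\lceil1/\alpha\rceil$. The learner draws the inputs for Lemma 3.4 from $\mu$ itself. Call $f\in H$ *typical* if, for all leaders in $H^K$ and all $0\le t\le K$,
$$\big|(\mu-\hat\mu)\{x\in X_0:|\Lambda_f(x)|\le t\}\big|\le\alpha/K .\tag{3}$$
This property is determined by information the learner has. Apply Lemma 3.6 with $J=0$ and $Q=K+1$. A sample size polynomial in $g$ and $1/\alpha$ makes (2) at most $\alpha^2/K$. The target is then typical with probability at least $1-\alpha$.

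Let $\mathcal F$ contain one typical consistent hypothesis for each trace on $I$ that has one. If $\mathcal F$ is empty, return empty lists on $X_0$. Otherwise draw leaders by Lemma 3.5, and let $N(x)$ be the number of distinct leader values at $x$. Return these values if $N(x)\le2$, and the empty list otherwise.

Each distinct value contributes one to $\sum_a1/|\Lambda_{f_a}(x)|$. Hence
$$(N(x)-2)_+=\sum_{a=1}^K\frac1{|\Lambda_{f_a}(x)|}-1-\mathbf 1\{|\Lambda_{f_1}(x)|\le K-1\}.\tag{4}$$
Up to sign, each of these $K+2$ terms is a convex combination of indicators $\mathbf 1\{|\Lambda_{f_a}(x)|\le t\}$ for one typical leader $f_a$. By (3), the integrals of (4) over $X_0$ under $\mu$ and $\hat\mu$ differ by at most $(K+2)\alpha/K\le2\alpha$. The empirical integral is zero, because all leaders lie in the bags. Thus
$$\mu\{x\in X_0:N(x)>2\}\le2\alpha .$$

If $h$ is typical, its trace is represented in $\mathcal F$. Lemma 3.5 and (3) then bound the expected mass of $\{x\in X_0:\Lambda_h(x)=\varnothing\}$ by $2/(eK)+\alpha/K\le2\alpha$. Errors outside $X_0$ contribute at most $\alpha$, as does the event that $h$ is not typical. The total is at most $6\alpha=\epsilon$. $\square$

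### 4.2 Certifying the other label

Without the marginal, the learner cannot check (3). Instead it tries to predict the distractor from correct labels. Where this succeeds, the event that all leaders take one of two values can be certified by a test. Where it fails, at most $D+1$ disjoint groups of leaders remain to be covered.

*Proof of the upper bound in Theorem 3.2.* Put $\alpha=\epsilon/4$ and $\gamma=\alpha/(4D)$. If $H$ has graph dimension greater than $g$ on the inputs indexed by $I$, return empty lists on $X_0$. This has probability at most $\eta$. Otherwise let $\mathcal F$ contain one consistent hypothesis for each consistent trace.

**Plans.** A *plan* consists of $K$ leaders from $\mathcal F$, at most $J$ codes, and a family $\mathcal U$ of nonempty subsets of $[K]$. The codes use inputs indexed by $I$ and labels from their bags. The family $\mathcal U$ must not contain $D+2$ pairwise disjoint sets. The numbers $K,J$ are fixed below.

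At $x\in X_0$, the plan returns all leader values if there are at most two. Otherwise it returns each label $y$ for which $\{a:f_a(x)=y\}\in\mathcal U$. These sets are disjoint for distinct labels, so the width is at most $D+1$.

Let $G(f)$ be the set of $x\in X_0$ satisfying at least one of the following conditions:

- $\Lambda_f(x)\in\mathcal U$.
- $\Lambda_f(x)\ne\varnothing$, and for some code $c$ of the plan that is true for $f$, all leader values lie in $\{f(x),v_c(x)\}$.

The returned list contains $f(x)$ throughout $G(f)$. Moreover, $G(h)$ is a test, and $\hat\mu(G(f))$ depends only on the trace of $f$ on $I$. We show that for every distribution $\pi$ on $\mathcal F$, some plan satisfies
$$\mathbb E_{f\sim\pi}\,\hat\mu(X_0\setminus G(f))\le\alpha .\tag{5}$$

**Choosing leaders.** A *side* is a pair $\sigma=(i,y)$ with $i\in I$ and $y\in B_i$. Put $\mathcal F_\sigma=\{f\in\mathcal F:f(x_i)=y\}$. The graphs of the hypotheses, restricted to the inputs indexed by $I$, have VC dimension at most $g$. The sets $\mathcal F_\sigma$ belong to the dual set system.

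By Fact A.3, we can choose $K=K(g,\gamma)$ leaders so that every intersection $\mathcal F_\sigma\cap\mathcal F_{\sigma'}$ of $\pi$-mass greater than $\gamma$ contains a leader. Define the *type* of a side by $\tau(\sigma)=\{a:f_a\in\mathcal F_\sigma\}$. Then
$$\tau(\sigma)\cap\tau(\sigma')=\varnothing\quad\Longrightarrow\quad\pi(\mathcal F_\sigma\cap\mathcal F_{\sigma'})\le\gamma .\tag{6}$$
In particular, a side of empty type has $\pi(\mathcal F_\sigma)\le\gamma$.

**Choosing codes.** Put $\beta=\alpha/2^{K+1}$. Initially all sides are unmarked. Call a nonempty type *frequent* if at least $\beta m$ unmarked sides have that type.

Suppose $\tau_0,\dots,\tau_{D+1}$ are pairwise disjoint frequent types. For $1\le j\le D+1$, independently choose a uniform unmarked side $\sigma_j=(i_j,y_j)$ of type $\tau_j$. A leader $f$ indexed in $\tau_0$ avoids every $y_j$, so
$$B_{i_j}=\{y_j,\bar y_j\},\qquad \bar y_j=f(x_{i_j}).$$
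The inputs $x_{i_j}$ are distinct. Indeed, if $x_{i_j}=x_{i_{j'}}$ for $j\ne j'$, leaders from $\tau_0,\tau_j,\tau_{j'}$ would take three values in one bag.

Apply Fact A.1 to $f$ on these $D+1$ inputs. For some $j$, one of the two functions decoded from $\{(x_{i_a},\bar y_a):a\ne j\}$ takes the value $\bar y_j$ at $x_{i_j}$. By averaging, we can fix $j$, the choice of function, and the other $D$ sides so that this holds for at least a $1/(2D+2)$ fraction of the unmarked sides of type $\tau_j$. Add this code $c$ to the plan and mark those sides with $c$.

A consistent hypothesis violates $c$ only if it lies in $\mathcal F_{\sigma_a}$ for some $a\ne j$. By (6), every side $\sigma$ marked with $c$ therefore satisfies
$$\pi\{f\in\mathcal F_\sigma:c\text{ is not true for }f\}\le D\gamma .\tag{7}$$

Repeat while such disjoint types exist. Each round marks at least $\beta m/(2D+2)$ of the at most $2m$ sides, so there are at most $J=\lceil4(D+1)/\beta\rceil$ rounds. Let $\mathcal U$ be the family of frequent types at the end. This gives a legal plan.

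**Accounting.** Let $f\in\mathcal F$, $i\in I$, and $\sigma=(i,f(x_i))$. If $\sigma$ is marked by a code $c$ true for $f$, then $B_i=\{f(x_i),v_c(x_i)\}$, so $x_i\in G(f)$. Thus $x_i\notin G(f)$ only in three cases:

- $\sigma$ has empty type.
- $\sigma$ is marked by a code that is not true for $f$.
- $\sigma$ is unmarked and its type is nonempty and not frequent.

By (6) and (7), the first two cases contribute $\pi$-mass at most $D\gamma$ per side. Fewer than $2^K\beta m$ sides belong to the third case. The left side of (5) is therefore at most $2D\gamma+2^K\beta=\alpha$.

There are finitely many traces and plans. By the minimax theorem, some distribution on plans has $\mathbb E\,\hat\mu(X_0\setminus G(f))\le\alpha$ for every consistent $f$, including $h$. The learner samples a plan from this distribution.

The numbers $K,J$ do not depend on $m$ or $\eta$. Allow all Boolean functions in Lemma 3.6, and choose $m$ and $\eta$ so that (2) is at most $\alpha$. Errors outside $X_0$, the dimension check, empirical error, and generalization each contribute at most $\alpha$. The expected risk is at most $4\alpha=\epsilon$. $\square$

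## 5 The width cost of adaptivity

Our lower bounds use the following observation. Suppose an experiment produces a random target and marginal, and the inputs are conditionally iid from that marginal given both. Suppose also that the bags are legal for the target. The conditional law of the bags then defines an annotator, so a learner's expected-risk guarantee applies to the experiment.

### 5.1 The separation from iid bags

**Theorem 5.1 (Infinite deleted graph dimension).** *Let $\ell\ge2$. If $\Delta_\ell(H)<\infty$ and $\Gamma_\ell(H)=\infty$, then*
$$W_H^*(\ell,\epsilon)\ge\frac{\ell-1}{8\epsilon}\qquad(0<\epsilon<1/8).$$

The class $\{h_A\}$ from the introduction, on an infinite domain, is an example. A nonzero label determines its hypothesis, so $\Delta_\ell\le d_{\mathrm{DS}}\le1$. Any finite $E$ remains G-shattered after deleting references indexed by distinct proper supersets of $E$, so $\Gamma_\ell=\infty$.

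*Proof.* Fix a width-$L$ learner using $m$ examples, with expected risk at most $\epsilon$. Put
$$r=\ell-1,\qquad K=2\max\{L,r\},\qquad p=r/K .$$
Let $N\ge2m$ be even. Take a set $E$ of size $N$ that is G-shattered by some $H_F$, with pivot $v$ and witnesses $h_T\in H$ for $T\subseteq E$. Let $\mu$ be uniform on $E$.

**The experiment.** Draw the sample, and let $R$ be a uniform $N/2$-subset of $E$ containing it. Independently at each $x\in E$, choose a set $C_x\subseteq[K]$ as follows. If $x\in R$, take a uniform $r$-subset. If $x\notin R$, take $[K]$ with probability $p$ and $\varnothing$ otherwise. Put $T_j=\{x:j\in C_x\}$.

Given the sample and $R$, each $T_j$ contains every input independently with probability $p$. Thus each $T_j$, taken alone, is independent of both. At a sampled input $x$, display $\{h_{T_j}(x):j\in[K]\}$. All but $r$ of these hypotheses equal $v(x)$, so the bag has at most $\ell$ labels. The learner's guarantee therefore applies to each target $h_{T_j}$.

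**Few collisions.** For $j\ne j'$, let
$$S_{jj'}=\{x\in T_j:h_{T_j}(x)=h_{T_{j'}}(x)\}.$$
We claim that $\mathbb E|S_{jj'}|=o(N)$. Condition on $T_j=T$. Each witness $h_{T'}$ defines a partial binary function on $T$, equal to one where it agrees with $h_T$ and zero where it agrees with $v$. A set shattered by these partial functions supports a cube in $H_F$, so their VC dimension is at most $\Delta_\ell(H)$.

Fact A.2 gives a family $\mathcal A$ of $\exp(O(\log^2N))$ subsets of $T$, depending only on $T$, such that
$$S_{jj'}\subseteq A\subseteq T_{j'}\qquad\text{for some }A\in\mathcal A .$$
Fix $A\subseteq T$. Given $R$ and $T_j$, each point of $A\cap R$ belongs to $T_{j'}$ independently with probability $(r-1)/(K-1)\le1/2$. Hence
$$\Pr\{A\subseteq T_{j'}\mid T_j\}\le\mathbb E\,2^{-|A\cap R|}\le(3/4)^{|A|}.$$
For the last step, let $A'$ be a uniform subset of $A$. The middle expression equals $\Pr\{A'\cap R=\varnothing\}$. Since $R$ is a uniform half of $E$, this is at most $\mathbb E2^{-|A'|}=(3/4)^{|A|}$. A union bound gives
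$$\Pr\{|S_{jj'}|>\sqrt N\}\le e^{O(\log^2N)}(3/4)^{\sqrt N}\longrightarrow0,$$
which proves the claim.

**The risk.** The expected number of inputs $x\notin R$ with $C_x=[K]$ is $pN/2$. At such an input, the number of targets covered by a width-$L$ list is at most $L$ plus the number of colliding pairs. Averaging over the $K$ targets and letting $N\to\infty$ gives
$$\epsilon\ge\frac p2\Big(1-\frac LK\Big)\ge\frac{r}{8\max\{L,r\}} .$$
Since $\epsilon<1/8$, this forces $L\ge r/(8\epsilon)$. $\square$

*Proof of the converses in Theorems 3.1 and 3.2.* Theorem 5.1 covers the case $\Delta_2(H)<\infty$. If $\Delta_2(H)=\infty$, the obstruction in Appendix A.2 of Anonymous (2026) also works with a known marginal, as follows.

Take a DS witness for some $H_f$ on at least $2m$ inputs, with the uniform marginal. Choose $h$ uniformly among representatives of its traces, and display $\{f(x),h(x)\}$. These bags are legal for both $f$ and $h$. At an unseen input, given the other coordinates of the trace, $h(x)$ is uniform on at least two labels different from $f(x)$. A width-two list either omits $f(x)$ or misses $h(x)$ with probability at least $1/2$. The two expected risks sum to at least $1/4$, so width two fails for $\epsilon<1/8$. $\square$

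### 5.2 The cost of an unknown marginal

**Theorem 5.2 (The width $D+1$ is necessary).** *For every $D\ge1$, there is a countable class with $\Delta_2=\Gamma_2=D$ such that*
$$W_H(2,\epsilon)=D+1\qquad\text{for }0<\epsilon<\frac1{3(D+1)^2}.$$

By Theorem 3.1, the same class has $W_H^*(2,\epsilon)\le2$.

*Proof.* Put $K=D+1$ and $X=\mathbb N$. A hypothesis is described by an index $j\in[K]$ and pairwise disjoint finite sets $(A_i)_{i\in[K]\setminus\{j\}}$. It gives the label $(i,A_i)$ on $A_i$. Elsewhere it gives its *name*, a separate label encoding its entire description.

Let $E$ be G-shattered, and let $f$ agree with the pivot on $E$. If $f$ gives its name at some $x\in E$, then agreement at $x$ determines the hypothesis, so $|E|=1$. Otherwise $E$ lies in the $D$ sets describing $f$. Agreement at one point of $A_i$ forces agreement on all of $A_i$, so $|E|\le D$. By (1), $\Delta_2\le\Gamma_2\le D$.

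Fix a width-$D$ learner using $m\ge1$ examples. Put $n=2m$ and $\Omega=[(K+1)n]$. In experiment $j$, choose uniformly random disjoint $n$-subsets $(A_i)_{i\ne j}$ and $E_j$ of $\Omega$. The target $h_j$ is described by $(A_i)_{i\ne j}$, and the marginal is uniform on $E_j\cup\bigcup_{i\ne j}A_i$.

After sampling, choose $A_j$ uniformly among the $n$-subsets of $\Omega\setminus\bigcup_{i\ne j}A_i$ that contain the sampled points of $E_j$. The sets $A_1,\dots,A_K$ now define all of $h_1,\dots,h_K$. At a sampled input in $A_i$, display $(i,A_i)$ and the name of $h_i$. This pair contains the value of each of the $K$ hypotheses.

Given $(A_i)_{i\ne j}$ and the sample, $A_j$ is an independent copy of $E_j$. Hence the joint law of $A_1,\dots,A_K$ and the sample is that of uniform disjoint sets and an iid uniform sample from their union. This law does not depend on $j$.

Let $A_0=\Omega\setminus\bigcup_{i=1}^KA_i$, and suppose $t\le m$ distinct points of $E_j$ were sampled. Given $A_1,\dots,A_K$, the sample, and the output, each point of $A_0$ lies in $E_j$ with probability $(n-t)/(2n-t)\ge1/3$. The $K$ hypotheses give distinct names at each of the $n$ points of $A_0$, so the output omits at least one there. The $K$ expected risks therefore sum to at least
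$$n\cdot\frac13\cdot\frac1{Kn}=\frac1{3K}.$$
Thus width $D$ fails for $\epsilon<1/(3K^2)$.

Each input has infinitely many possible labels, so $\Delta_2\ge1$. Theorem 3.2 now gives $D+1\le W_H(2,\epsilon)\le\Delta_2+1\le D+1$, which proves all the equalities. $\square$

## 6 The width threshold at three or more labels

With pairs, identity (4) prevents leaders from separating on unseen inputs. With triples, a few inputs carrying many distinct values can be balanced by many inputs carrying only two. The next class realizes this possibility.

On $X=\mathbb N$, a hypothesis in $\mathcal H$ is described by an integer $a\ge1$ and two finite sequences of finite sets, $(U_1,\dots,U_p)$ and $(V_1,\dots,V_q)$. All these sets are pairwise disjoint. The hypothesis gives the label
$$(\mathrm{left};U_1,\dots,U_i)\ \text{ on }U_i,\qquad(\mathrm{right};V_1,\dots,V_i)\ \text{ on }V_i,$$
and gives its name elsewhere. This countable class does not depend on $\ell$, $\epsilon$, or the sample size.

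**Theorem 6.1 (Prediction width at finite graph dimension).** *Let $\ell\ge3$ and $0<\epsilon\le1/4$. Every class of finite graph dimension satisfies*
$$W_H(\ell,\epsilon)\le\Big\lceil\frac{\ell}{2\epsilon}\Big\rceil,$$
*with sample size polynomial in $d_{\mathrm G}(H)$, $\ell$, and $1/\epsilon$. Conversely, $d_{\mathrm G}(\mathcal H)\le2$ and*
$$W_{\mathcal H}^*(\ell,\epsilon)\ge\frac{\ell-2}{8\epsilon}.$$

By Theorem 3.2, three predicted labels suffice for $\mathcal H$ at every accuracy when bags are pairs. No fixed number suffices when bags are triples.

*Proof.* For the upper bound, take $X_0=X$ and $K=\lceil\ell/(2\epsilon)\rceil$. Apply Lemma 3.5 to representatives of all consistent traces, and return all leader values. The expected empirical risk is at most $2\epsilon/e$. The error set is a test with $J=0$ and $Q=1$, so Lemma 3.6 gives the assertion.

For the dimension bound, let $E$ be G-shattered by $\mathcal H$ and let $f$ agree with the pivot. As before, a name in the pivot forces $|E|=1$. Agreement with $f$ at a point of $U_{i'}$ forces agreement on every $U_i$ with $i\le i'$. Thus $E$ has at most one point in the left sets, and likewise at most one in the right sets.

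For the lower bound, put $K=\lfloor1/(2\epsilon)\rfloor\ge2$ and $r=\ell-2$. Let $\mu$ be uniform on $[N]$, and draw the sample. Independently give each input of $[N]$ a state, chosen uniformly from
$$\begin{cases}\mathrm{split}_1,\dots,\mathrm{split}_K,&\text{if it was sampled},\\ \mathrm{cut}_1,\dots,\mathrm{cut}_{K-1},\ \mathrm{free},&\text{otherwise}.\end{cases}$$
For $i\in[K-1]$, let $U_i$ contain the inputs in state $\mathrm{split}_i$ or $\mathrm{cut}_i$. Let $V_i$ contain those in state $\mathrm{split}_{i+1}$ or $\mathrm{cut}_i$. For $j\in[K]$ and $a\in[r]$, define $h_{j,a}$ by the integer $a$ and the sequences
$$(U_1,\dots,U_{j-1}),\qquad(V_{K-1},V_{K-2},\dots,V_j).$$

These $K-1$ sets are disjoint. Their complement in $[N]$ consists of the inputs in state $\mathrm{split}_j$ or $\mathrm{free}$. Each of the resulting $K$ parts corresponds to exactly one sampled state and one unsampled state. Given the sample, the inputs therefore fall into these parts independently and uniformly. It follows that each $h_{j,a}$ is independent of the sample.

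At an input in state $\mathrm{split}_i$, all hypotheses with $j>i$ share one left label, and all with $j<i$ share one right label. The $r$ hypotheses with $j=i$ give their names. Displaying all these values uses at most $r+2=\ell$ labels, so the learner's guarantee applies to every $h_{j,a}$.

At a free input, the $Kr$ hypotheses give distinct names. Free inputs have expected mass at least $(1-m/N)/K$. Averaging over targets and letting $N\to\infty$, a successful width-$L$ learner must satisfy
$$\epsilon\ge\frac1K\Big(1-\frac{L}{Kr}\Big).$$
Since $K\epsilon\le1/2$ and $K\ge1/(4\epsilon)$, we obtain $L\ge Kr/2\ge(\ell-2)/(8\epsilon)$. $\square$

## A Structural facts and supporting proofs

### A.1 Imported results

**Fact A.1 (List one-inclusion prediction; Charikar & Pabbaraju, 2023; Pabbaraju, 2026).** *Suppose $d_{2\mathrm{DS}}(H)\le D$. There is a fixed decoder mapping each set of $D$ labeled inputs to two functions $X\to Y$, with the following property. For every $f\in H$ and every set $E$ of $D+1$ inputs, there is an $x\in E$ at which one of the functions decoded from $f|_{E\setminus\{x\}}$ equals $f(x)$.*

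This is the leave-one-out guarantee on $D+1$ points, with each list padded to two entries. By (1), it applies with $D=\Delta_2(H)$.

**Fact A.2 (Disambiguation; Alon et al., 2022, Theorem 12).** *Consider partial binary functions on at most $n$ points, with VC dimension at most $d$, where $n\ge2$ and $d\ge1$. There is a family of at most $\exp(Cd\log^2n)$ sets such that, for each function, some set contains all its ones and none of its zeros.*

**Fact A.3 (Duality and nets; Assouad, 1983; Haussler & Welzl, 1987).** *The dual of a set system of VC dimension $g$ has VC dimension less than $2^{g+1}$. Given a distribution on a finite set and a system of VC dimension $d$, there are $K(d,\gamma)$ points meeting every member of mass greater than $\gamma$.*

By Sauer's lemma, the pairwise intersections of a system have VC dimension bounded in terms of that of the system. Section 4.2 applies the net statement to these intersections.

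### A.2 Prediction without bags

*Proof of Lemma 3.4.* Put $k=\max\{2,\lceil\Gamma/\alpha\rceil\}$. We first record two properties of cubes in $H$.

First, any $h\in H$ lies outside the pairs of a cube at no more than $\Gamma$ inputs. On those inputs the cube survives deletion of $h$, so they are G-shattered by $H_h$.

Second, every G-shattered set larger than some $g=O(k\log^2k)$ contains a $k$-set supporting a cube. To prove this, let $E$ be G-shattered with pivot $v$ and witnesses $h_T$, and suppose it contains no such $k$-set. The hypothesis $f=h_E$ differs from $v$ throughout $E$. Form two partial functions from each $h_T$, both zero outside $T$. The first is one where $h_T=f$, and the second is one on the rest of $T$. All other values are undefined.

A set shattered by the first class supports the cube with pairs $\{v(x),f(x)\}$. A set shattered by the second is G-shattered by $H_f$. Both classes therefore have VC dimension at most $k$. By Fact A.2, each $T\subseteq E$ is the union of two sets, one from each of two families of size at most $\exp(Ck\log^2|E|)$. For $|E|\ge2$ this gives
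$$2^{|E|}\le\exp(2Ck\log^2|E|),$$
which proves the second property.

Fix one cube on each $k$-set that supports a cube, and start with $X^{(0)}=X$. In round $t$, draw $k-1$ fresh inputs. Remove $x$ if $x$ and these inputs are $k$ distinct members of $X^{(t-1)}$ supporting a cube. Let $M_0(x)$ be the pair at $x$ in the fixed cube, and let $X^{(t)}$ be the set of points that remain.

Put $p_t=\mathbb E\,\mu(X^{(t-1)}\setminus X^{(t)})$. This is the probability that $k$ fresh inputs are distinct, lie in $X^{(t-1)}$, and support a cube. Hence $p_t$ is nonincreasing, and $\sum_tp_t\le1$ gives $p_t\le1/t$. By the first property and symmetry among the $k$ inputs, the expected error on points removed in round $t$ is at most $(\Gamma/k)p_t$. Summing proves assertion 1.

Stop after $t_0=\lceil n^k/\eta\rceil$ rounds and put $X_0=X^{(t_0)}$. Among $n$ further inputs, the probability that some $k$ distinct members of $X_0$ support a cube is at most $n^kp_{t_0+1}\le\eta$. The second property now gives assertion 2. $\square$

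### A.3 Coverage and generalization

*Proof of Lemma 3.5.* Fix a distribution $\pi$ on $\mathcal F$, and draw $f$ and the $K$ leaders independently from it. For $i\in I$, write $\pi_y=\pi\{f:f(x_i)=y\}$. Then
$$\Pr\{\Lambda_f(x_i)=\varnothing\}=\sum_{y\in B_i}\pi_y(1-\pi_y)^K\le\frac{\ell}{eK}.$$
Thus every $\pi$ admits a tuple of leaders with at most this average empirical loss. The finite minimax theorem gives one distribution on tuples that works for every $f$. $\square$

*Proof of Lemma 3.6.* Draw an independent second sample of $m$ inputs, with empirical law $\hat\mu'$. Enlarge the family of tests by allowing true codes on all $2m$ inputs. By Jensen's inequality, the left side of (2) is at most
$$\mathbb E\sup_G|\hat\mu'(G)-\hat\mu(G)|,$$
with the supremum over the enlarged family. This family is unchanged when corresponding inputs of the two samples are swapped.

Outside a swap-invariant event of probability at most $\eta$, the class $H$ has graph dimension at most $g$ on those of the $2m$ inputs that lie in $X_0$. For each fixed function $v$, Sauer's lemma then bounds the number of agreement patterns $\{f=v\}$ on these inputs by $(2m+1)^g$. The number of restrictions of tests is therefore at most
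$$Z=Q\,\big(1+2(2m)^D\big)^J(2m+1)^{gK(J+1)}.$$
Swap corresponding inputs independently with probability $1/2$. The maximal inequality for $Z$ Rademacher sums with coefficients in $[-1,1]$ bounds the conditional expected supremum by $\sqrt{2\log(2Z)/m}$. On the exceptional event the supremum is at most one. This proves (2). If $X_0=X$ and $g=d_{\mathrm G}(H)$, the exceptional event is empty. $\square$
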